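# Data Privacy for a ρ-Recoverable Function with a Finite-Memory User

Claude

*Autonomous unpublished manuscript*

**Abstract.** A querier asks repeatedly for a function of a user's finite-valued data, and every response must be correct with probability at least $\rho$, $0<\rho<1$. Privacy is the querier's least probability of error in guessing the data. We ask how much privacy is possible if the user, who can always consult the data, carries only $L$ memory states from one query to the next. As the number $n$ of queries grows, maximum privacy is shown to tend to a single-letter limit that is attained by writing the memory only once. For $\rho\ge 2/3$, we evaluate this limit in closed form and find the least memory that retains the privacy of a single response; both formulas can fail just below $2/3$. Also for $\rho\ge2/3$, with at least two states but less than this least memory, the limit is approached at rate $n^{-1/2+o(1)}$, in contrast with the exponential rate for independent responses. For every $\rho$, an explicit scheme matches the optimal limiting privacy using one additional bit of memory.

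## I. Introduction

Suppose that a user holds data, modeled as a finite-valued random variable (rv) with a known probability mass function (pmf), and that a querier requests the value of a given $k$-valued function of it. The user may randomize, provided that the response is correct with probability at least $\rho$ for every data value. Nageswaran and Narayan [1] introduced this model and determined $\rho$-privacy, the largest error probability that one such response can force on the querier's estimate of the data. They also studied repeated queries with conditionally independent responses. For $\rho>1/2$, privacy then falls exponentially fast to what it would be had the function value been disclosed.

A user whose responses are independent remembers nothing about them. A user with $k$ memory states can store the first response and repeat it, and loses no privacy at all. This raises the question studied here: *how much must the user remember, and how much privacy does a smaller memory provide?*

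We let the user be an arbitrary randomized, time-varying machine with $L$ states and free access to the data. Our first result is that the limit of maximum privacy, as the number $n$ of queries grows, is attained by choosing a state once and responding in an independent and identically distributed (i.i.d.) manner thereafter. Our main result evaluates this limit in closed form for $\rho\ge2/3$ and every data pmf. It has a simple consequence. Let $p_0\ge p_1\ge\cdots$ be the largest data probabilities in the $k$ preimages of the function. For $2/3\le\rho<1$, the least number of states that retains $\rho$-privacy under unlimited queries is the least $L$ with
$$\rho\,(p_0+\cdots+p_{L-1})\ge p_0,$$
or $k$ if there is no such $L$. With fewer states, but at least two, convergence to the limit is polynomial in $n$. For arbitrary $\rho$, we determine the tradeoff explicitly to within one bit of memory.

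Our converses proceed as follows. The single-letter limit rests on the fact that the tail $\sigma$-field of an $L$-state nonhomogeneous Markov chain has at most $L$ atoms; see Senchenko [14], and [15] for the related work of Blackwell and Cohn. We include a proof of the version needed. The explicit bounds use the chain rule for mutual information to find one nearly uninformative response. The $L$ states available at that instant under the most likely data value then define a finite packing problem, which we solve exactly for $\rho\ge2/3$. The packing viewpoint is suggested by the resemblance of the formula for $\rho$-privacy to McNaughton's formula for preemptive scheduling [16]. For arbitrary $\rho$, we use an exchange argument of the northwest-corner type [17].

The closest earlier work is [1], whose multiple-response model is our case $L=1$. Its sequels treat distribution privacy [2] and list privacy [3], and a related single-release guessing problem is studied in [4]. Composition theorems in [5], [6] give exponential convergence for broad classes of leakage measures under conditionally i.i.d. observations. None of these works considers a user with a limited number of states. Our single-letter problem involves channels with few outputs per input. Such channels are studied under local differential privacy in [13], while [12] minimizes leakage with few inputs per output.

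Storing a randomized value and answering from it is the memoization technique of RAPPOR [7]; see also [8]. Our achievability schemes are of this kind, and the contribution lies in optimizing them for a given memory and proving converses against all machines. In differential privacy, stateful and stateless mechanisms are separated in [9], and space lower bounds are proved in [10], [11]. Those bounds concern space-limited processing of a large input. Here the data is available at no cost, and memory serves only to correlate the responses.

Section II describes the model, and Section III gives the single-letter limit and a converse for finite $n$. Section IV treats the realm $\rho\ge2/3$, and Section V treats arbitrary $\rho$. Section VI lists what remains open.

## II. Preliminaries

The data is a rv $X$ with a positive pmf $P_X$ on a finite set $\mathcal X$. The mapping $f:\mathcal X\to\mathcal Z=\{0,\ldots,k-1\}$ is onto, with $k\ge2$. Throughout, $0<\rho<1$. Let $x_j^*$ be a most likely element of $f^{-1}(j)$, put $p_j=P_X(x_j^*)$, and number the function values so that $p_0\ge\cdots\ge p_{k-1}$. Set $p_j=0$ for $j\ge k$, and
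$$\sigma=\sum_jp_j,\qquad d_j=\rho p_j,\qquad \gamma=\frac{1-\rho}{\rho}.$$
Thus $p_j=d_j+\gamma d_j$. We write $x^+=\max\{x,0\}$.

**Definition 1.** An *$L$-state $\rho$-responder* for $n$ queries consists of pmfs $\mu(\cdot|x)$ on $\{1,\ldots,L\}$ and stochastic matrices $K_t(z,u'|u,x)$, $t=1,\ldots,n$. Given $X=x$, the initial state $U_0$ has pmf $\mu(\cdot|x)$. At time $t$, the response $Z_t\in\mathcal Z$ and the next state $U_t$ are drawn from $K_t(\cdot,\cdot|U_{t-1},x)$ using fresh randomness. It is required that
$$P\big(Z_t=f(x)\,\big|\,X=x\big)\ge\rho,\qquad x\in\mathcal X,\ t=1,\ldots,n. \tag{1}$$
The querier knows $P_X$, $\mu$ and the $K_t$. It observes $Z^n=(Z_1,\ldots,Z_n)$ but not the states.

**Definition 2.** The *privacy* of a responder is $1-S$, where
$$S=\sum_{z^n}\max_x P(X=x,Z^n=z^n)$$
is the success probability of the maximum a posteriori estimate of $X$. Let $\pi_{n,L}(\rho)$ be the maximum privacy of an $L$-state $\rho$-responder, and let $\pi_{\infty,L}(\rho)=\lim_n\pi_{n,L}(\rho)$.

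The maximum exists by compactness. It is nonincreasing in $n$ and nondecreasing in $L$. By [1, Theorem 2],
$$\pi_{n,L}(\rho)\le\pi_{1,L}(\rho)=\pi(\rho)=1-\max\{p_0,\rho\sigma\}. \tag{2}$$
By [1, Section IV], for $\rho>1/2$ we have $\pi_{\infty,1}(\rho)=1-\sigma$, and the convergence is exponential. Let $L^*(\rho)$ denote the least $L$ with $\pi_{\infty,L}(\rho)=\pi(\rho)$.

Write $P_j$ for probability conditioned on $X=x_j^*$. Then
$$S\ge\sum_{z^n}\max_jp_jP_j(z^n), \tag{3}$$
with equality if the responder depends on $x$ only through $f(x)$.

**Definition 3.** A *write-once scheme with $L$ states* consists of a finite set of labels $y$, pmfs $Q_y$ on $\mathcal Z$, and masses $a(j,y)\ge0$. Every row $j\in\mathcal Z$ has at most $L$ nonzero masses and satisfies
$$\sum_ya(j,y)=p_j,\qquad\sum_ya(j,y)Q_y(j)\ge d_j. \tag{4}$$
The *cost* of the scheme is $\sum_y\max_ja(j,y)$, and $s_L$ denotes the least cost. A label is *truthful for $j$* if $Q_y(j)=1$.

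At most $kL$ labels carry mass, so the least cost is attained. The next lemma underlies all our achievability proofs.

**Lemma 1.** (i) For all $n$ and $L$, $\pi_{n,L}(\rho)\ge1-s_L$.

(ii) Suppose that labels are given with pmfs $Q_y$, *capacities* $h_y$, and masses $0\le a(j,y)\le h_y$. Suppose that every row $j$ has sum at most $p_j$, satisfies the inequality in (4), and is supported in a set of at most $L$ labels of total capacity at least $p_j$. Then $s_L\le\sum_yh_y$.

*Proof:* (i) When $f(X)=j$, the user draws $y$ with probability $a(j,y)/p_j$, stores its position in the support of row $j$, and responds i.i.d. according to $Q_y$. Then (1) holds by (4), and
$$S=\sum_{z^n}\max_j\sum_ya(j,y)Q_y^n(z^n)\le\sum_y\sum_{z^n}\max_ja(j,y)Q_y^n(z^n). \tag{5}$$
The right side is the cost.

(ii) Raise the masses of row $j$, within its set of labels and their capacities, until they sum to $p_j$. ∎

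Define
$$L_o=\min\Big\{l:\ \sum_{j<l}d_j\ge\min\{p_0,\rho\sigma\}\Big\}. \tag{6}$$
Then $2\le L_o\le k$, and $L_o=k$ if $\rho\sigma\le p_0$.

**Lemma 2.** If $L\ge L_o$, then $\pi_{n,L}(\rho)=\pi(\rho)$ for every $n$.

*Proof:* For each $j$, take a label $j$ truthful for $j$, with $a(j,j)=h_j=d_j$. Increase $h_0$ by $(p_0-\rho\sigma)^+$. The total capacity is $\max\{p_0,\rho\sigma\}$.

Give each row $j<L_o$ the labels $0,\ldots,L_o-1$, whose capacity is at least $p_0$. Give each row $j\ge L_o$ the labels $0,\ldots,L_o-2$ and $j$, whose capacity is at least $(1-\rho)p_0+d_j\ge p_j$. Now apply Lemma 1 and (2). ∎

## III. ρ-Privacy with Finite Memory

### A. Unlimited Query Responses

**Theorem 3.** For every $L\ge1$, $\ \pi_{\infty,L}(\rho)=1-s_L$.

*Remark:* In the limit, nothing is gained by rewriting the memory, by consulting a clock, or by knowing $n$ in advance.

*Proof:* Achievability is Lemma 1(i), so we prove the converse.

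Choose an optimal responder for each $n$. By a diagonal argument, $\mu$ and every $K_t$ converge along a subsequence. The limit is a responder for infinitely many queries that satisfies (1). By continuity and (3), it also satisfies
$$\sum_{z^N}\max_jp_jP_j(z^N)\le1-\pi_{\infty,L}(\rho),\qquad N\ge1. \tag{7}$$

Let $A_1,\ldots,A_M$ be disjoint tail events of $(Z_t)$ with positive $P_j$-probabilities. We claim that $M\le L$. By the Markov property and Lévy's zero-one law,
$$P_j(A_i|U_t)=P_j(A_i|U_0,\ldots,U_t,Z^t)\to\mathbf 1_{A_i}\quad P_j\text{-a.s.}$$
Hence, for large $t$, each $i$ has a state $u_i$ with $P_j(A_i|U_t=u_i)>1/2$. These states are distinct because the events are disjoint, which proves the claim.

Consider the probability measure $\bar P=\sum_jp_jP_j/\sigma$ on response sequences. By the claim, at most $kL$ disjoint tail events can have positive $\bar P$-probability. Take a partition $\{A_y\}$ into the largest possible number of such events. Each $A_y$ is then an atom of the tail $\sigma$-field. Put $a(j,y)=p_jP_j(A_y)$. Row $j$ sums to $p_j$ and has at most $L$ nonzero entries.

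Let $\phi_j=dP_j/d\bar P$, and take expectations under $\bar P$. By the reverse martingale theorem, $E[\phi_j|Z_t,Z_{t+1},\ldots]$ converges in $L^1$ to the function equal to $P_j(A_y)/\bar P(A_y)$ on $A_y$. Therefore
$$\rho\le P_j(Z_t=j)=\sum_yP_j(A_y)\,\bar P(Z_t=j|A_y)+o(1).$$
Choose a subsequence of times along which $\bar P(Z_t=\cdot\,|A_y)$ converges for every $y$, and call the limits $Q_y$. Then (4) holds. Finally, by martingale convergence,
$$s_L\le\sum_y\max_jp_jP_j(A_y)\le E\big[\max_jp_j\phi_j\big]=\lim_N\sum_{z^N}\max_jp_jP_j(z^N),$$
and (7) completes the proof. ∎

### B. A Converse for Finitely Many Responses

The preceding proof gives no rate. A rate is obtained next, at the price of one state. Set
$$\epsilon_n=\frac1{1-\rho}\sqrt{\frac{\ln k}{2n}},$$
which depends on neither $L$ nor $P_X$.

**Theorem 4.** For all $n,L\ge1$,
$$\pi_{\infty,L}(\rho)\le\pi_{n,L}(\rho)\le\pi_{\infty,L+1}(\rho)+\epsilon_n.$$

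The proof introduces the packing problem on which our remaining converses rest.

**Definition 4.** An *$L$-cover* has columns $u=1,\ldots,L$, capacities $h_u\ge0$ with $\sum_uh_u=p_0$, pmfs $Q_u$ on $\mathcal Z$, and masses $0\le a(j,u)\le h_u$, such that for every $j\in\mathcal Z$,
$$\alpha_j:=\sum_ua(j,u)Q_u(j)\le d_j,\qquad\sum_ua(j,u)\big(1-Q_u(j)\big)\le\gamma d_j. \tag{8}$$
Let $r_L$ be the minimum of $p_0+\sum_j(d_j-\alpha_j)$ over all $L$-covers.

Adding the two inequalities in (8) shows that $\sum_ua(j,u)\le p_j$.

**Lemma 5.** For all $n,L\ge1$, $\ \pi_{n,L}(\rho)\le1-r_L+\epsilon_n$.

*Proof:* Fix a responder with success probability $S$. Let $J$ have pmf $(p_j/\sigma)$, and let the responses have law $P_j$ given $J=j$. Since $I(J;Z^n)\le\ln k$ in nats, some $t$ satisfies $I(J;Z_t|Z^{t-1})\le(\ln k)/n$.

For each value $v$ of $Z^{t-1}$ having positive probability, put
$$M(j,v)=p_jP_j(v),\qquad M_v=\max_jM(j,v),\qquad\theta_v=M(0,v)/M_v.$$
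By (3), $\sum_vM_v\le S$. Let $R_{jv}$ be the pmf of $Z_t$ given $J=j$ and $Z^{t-1}=v$, chosen arbitrarily if $M(j,v)=0$. Let $R_v$ be its pmf given only $Z^{t-1}=v$. The inequalities of Pinsker and Jensen give
$$\sum_{j,v}M(j,v)\,\|R_{jv}-R_v\|_{\rm TV}\le\sigma\sqrt{\frac{\ln k}{2n}}\le(1-\rho)\epsilon_n. \tag{9}$$

The columns of our cover will be the states under $x_0^*$. Define
$$h_u=p_0P_0(U_{t-1}=u),\qquad Q_u(z)=\sum_{u'}K_t(z,u'|u,x_0^*).$$
For $j=0$, take $a(0,u)=\rho h_u/P_0(Z_t=0)$. By (1), this is at most $h_u$, and (8) holds with $\alpha_0=d_0$.

For $j\ge1$, begin with
$$\tilde a(j,u)=\sum_v\frac{M(j,v)}{M_v}\,p_0P_0(Z^{t-1}=v,U_{t-1}=u)\le h_u.$$
By the Markov property,
$$\tilde\alpha_j:=\sum_u\tilde a(j,u)Q_u(j)=\sum_v\theta_vM(j,v)R_{0v}(j).$$
Also define
$$b_j=\sum_v(1-\theta_v)M(j,v)R_v(j),\qquad e_j=(d_j-\tilde\alpha_j-b_j)^+.$$
Since each $R_v$ is a pmf,
$$\sum_{j\ge1}b_j\le\sum_v(1-\theta_v)M_v\le S-p_0. \tag{10}$$
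By (1), $d_j\le\sum_vM(j,v)R_{jv}(j)$. Together with $\theta_vM(j,v)\le M(0,v)$, this gives
$$e_j\le\sum_vM(j,v)\big(R_{jv}(j)-R_v(j)\big)^++\sum_vM(0,v)\big(R_v(j)-R_{0v}(j)\big)^+.$$
Summing over $j\ge1$ and using (9),
$$\sum_{j\ge1}e_j\le(1-\rho)\epsilon_n. \tag{11}$$

It remains to enforce (8). We have $\sum_u\tilde a(j,u)=\sum_v\theta_vM(j,v)\le p_j-b_j$, so that
$$\sum_u\tilde a(j,u)\big(1-Q_u(j)\big)\le p_j-b_j-\tilde\alpha_j\le\gamma d_j+e_j.$$
Multiply row $j$ by $c_j=\gamma d_j/(\gamma d_j+e_j)$, and scale it down further if needed to make $\alpha_j=\min\{d_j,c_j\tilde\alpha_j\}$. Then (8) holds, and
$$\alpha_j\ge\min\{d_j,\tilde\alpha_j\}-(1-c_j)d_j\ge d_j-b_j-e_j-\frac{e_j}{\gamma}=d_j-b_j-\frac{e_j}{1-\rho}.$$
By (10) and (11), $r_L\le S+\epsilon_n$. ∎

*Proof of Theorem 4:* The left inequality is monotonicity in $n$. For the right one, regard the columns of an optimal $L$-cover as labels. For each $j$, add a label truthful for $j$, with mass and capacity $d_j-\alpha_j$. By (8), row $j$ now has sum at most $p_j$. Lemma 1(ii) gives $s_{L+1}\le r_L$. The assertion follows from Lemmas 5 and 1(i). ∎

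## IV. Exact ρ-Privacy in the Realm $2/3\le\rho<1$

The case $L=1$ is covered by [1], and $L\ge L_o$ by Lemma 2. Suppose that $2\le L<L_o$. Then $L<k$ and
$$\sum_{j<L}d_j<p_0<\sum_{j<L}p_j.$$
Define $h_0,\ldots,h_{L-1}$ by the following filling rule. Start with $h_j=d_j$. Raise $h_{L-1}$ continuously up to $p_{L-1}$, then $h_{L-2}$ up to $p_{L-2}$, and so on, stopping as soon as $\sum_{j<L}h_j=p_0$. Write
$$h_j=(1+\zeta_j)d_j,\qquad0\le\zeta_j\le\gamma,$$
and note that $\zeta_{L-1}>0$.

**Theorem 6.** Let $2/3\le\rho<1$.

(i) For $2\le L<L_o$,
$$\pi_{\infty,L}(\rho)=1-p_0-\rho\sum_{j\ge L}p_j+(1-\rho)\sum_{j<L}\zeta_j\,p_{2L-1-j}. \tag{12}$$

(ii) The least memory that retains $\rho$-privacy is $L^*(\rho)=L_o$.

*Remarks:*

(i) Let $f$ be the identity, $P_X=(3/4,1/8,1/8)$ and $\rho=2/3$. For $L=1,2,3$, the limiting privacies are $0$, $3/16$ and $1/4=\pi(\rho)$.

(ii) The optimal scheme pairs each $j<L$ with $j'=2L-1-j$. Unlike the scheme of Lemma 2, it keeps randomizing after the state has been stored.

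(iii) The threshold $2/3$ cannot be lowered. Let $f$ be the identity, $P_X=(1/2,1/4,1/4)$ and $1/2<\rho<2/3$, so that $L_o=3$. Take one label with the uniform pmf on $\{1,2\}$, on which every row puts mass $(1-\rho)/2$. Each row puts its remaining mass on its own truthful label. Then (4) holds and the cost is $\rho$, so two states attain $\pi(\rho)=1-\rho$. Thus part (ii) fails. So does (12), whose right side is below $\pi(\rho)$ whenever $\gamma<1$, as shown in Section IV-B.

### A. Converse

The main step is the following inequality, which is proved in Appendix A.

**Lemma 7.** Let $\rho\ge2/3$, $L<k$, $0\le\lambda\le\gamma$ and $\lambda d_L\le\nu\le\gamma d_L$. Then every $L$-cover satisfies
$$\sum_j\alpha_j\le\lambda p_0+\sum_{j<L}\big[(1-\lambda)d_j+\gamma(\nu-\lambda d_j)^+\big]+\sum_{j\ge L}\gamma(\gamma d_j-\nu)^+. \tag{13}$$

Let $q$ be the index at which the filling rule stops. Thus $\zeta_j=\gamma$ for $q<j<L$, and $\zeta_j=0$ for $j<q$. With $j'=2L-1-j$, choose
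$$\nu=\gamma d_{q'},\qquad\lambda=\nu/d_q.$$
These satisfy the hypotheses of Lemma 7 because $d_{q'}\le d_L\le d_q$. Since $p_0=\sum_{j<L}(1+\zeta_j)d_j$, the right side of (13) equals
$$\sum_{j<L}d_j+\lambda\sum_{j<L}\zeta_jd_j+\sum_{q<j<L}\gamma(\gamma d_{j'}-\lambda d_j)=\sum_{j<L}d_j+T,$$
where $T=\gamma\sum_{j<L}\zeta_jd_{j'}$. Hence $r_L\ge p_0+\sum_{j\ge L}d_j-T$, and Lemma 5 gives
$$\pi_{n,L}(\rho)\le1-p_0-\sum_{j\ge L}d_j+T+\epsilon_n. \tag{14}$$
The right side tends to that of (12).

### B. Achievability

Take shared labels $j=0,\ldots,L-1$, with capacities $h_j$ and pmfs
$$Q_j(j)=\frac1{1+\zeta_j},\qquad Q_j(j')=\frac{\zeta_j}{1+\zeta_j}.$$
If $j'\ge k$, take $Q_j(j)=1$ instead. Each row $i$ with $L\le i<k$ also receives its own truthful label, with capacity equal to the mass placed on it. The masses are as follows.

- Row $j<L$ puts mass $h_j$ on shared label $j$. Its set of labels in Lemma 1(ii) consists of all the shared labels, whose total capacity is $p_0$.
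- Row $j'$, for $j<L$ and $j'<k$, puts mass $(1+\zeta_j)\gamma d_{j'}\le\gamma h_j$ on shared label $j$, and mass $(1-\gamma\zeta_j)d_{j'}$ on its truthful label.
- Row $i\ge2L$ puts mass $\gamma d_i\le h_0$ on shared label $0$, and mass $d_i$ on its truthful label.

Rows of the last two kinds use two labels and satisfy both relations in (4) with equality. The total capacity is $p_0+\sum_{j\ge L}d_j-T$. By Lemma 1, this proves (12).

For part (ii), put $\Delta=\sum_{j<L}\zeta_jd_j>0$. The cost above can also be written as $\rho\sigma+\Delta-T$. Since $\gamma<1$,
$$T\le\gamma\Delta<\Delta,\qquad T\le\gamma^2\sum_{j\ge L}d_j<\sum_{j\ge L}d_j.$$
So the cost exceeds both $\rho\sigma$ and $p_0$, and $\pi_{\infty,L}(\rho)<\pi(\rho)$ for $2\le L<L_o$. Also $\pi_{\infty,1}(\rho)=1-\sigma<\pi(\rho)$. With Lemma 2, this completes the proof of Theorem 6. ∎

### C. Asymptotic Implications

In this realm, the difference $\pi_{n,L}(\rho)-\pi_{\infty,L}(\rho)$ is exponentially small for $L=1$ and is zero for $L\ge L_o$. For every intermediate memory size it decays polynomially.

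**Theorem 8.** Let $2/3\le\rho<1$ and $2\le L<L_o$. There is a constant $c>0$, depending on $\rho$, $L$ and the $p_j$, such that for all large $n$,
$$\frac c{\sqrt{n\ln n}}\le\pi_{n,L}(\rho)-\pi_{\infty,L}(\rho)\le\frac1{1-\rho}\sqrt{\frac{\ln k}{2n}}.$$
The upper bound holds for every $n\ge1$.

*Proof:* The upper bound is (14). For the lower bound, we perturb the scheme of Section IV-B.

Consider shared label $L-1$. Write $h$ for its capacity, $Q$ for its pmf, and $w=Q(L)\in(0,1/3]$. After the masses are raised as in Lemma 1(ii), row $0$ fills this label to capacity. Row $L$ puts on it the mass $a=\gamma d_L/(1-w)\le h/2$.

For small $\delta>0$, change only the behavior of the user when $f(X)=L$. This user now puts mass
$$a_\delta=\frac{\gamma d_L}{1-w-\delta}$$
on the shared label, and the remaining mass on its truthful label. On the shared label it responds i.i.d. according to $Q_\delta$, where $Q_\delta(L)=w+\delta$ and $Q_\delta(L-1)=1-w-\delta$. Each response is still wrong with probability $1-\rho$, so (1) holds. For small $\delta$, we have $a_\delta\le\min\{p_L,2h/3\}$.

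Bound $S$ label by label, as in (5). The term of the truthful label decreases by $a_\delta-a\ge\gamma d_L\delta$. The term of the shared label becomes
$$\sum_{z^n}\max\{hQ^n(z^n),a_\delta Q_\delta^n(z^n)\}\le h+Q_\delta^n\Big\{\ln\frac{Q_\delta^n}{Q^n}>\ln\frac32\Big\}.$$
Under $Q_\delta^n$, the log-likelihood ratio is a sum of $n$ i.i.d. terms. For a constant $C=C(w)$ and small $\delta$, each term lies in an interval of length $C\delta$ and has mean at most $C\delta^2$.

Take $\delta=1/(2C\sqrt{n\ln n})$. The mean of the sum then tends to $0$, and $\ln(3/2)>0.4$. For large $n$, Hoeffding's inequality bounds the last probability by
$$\exp\Big(-\frac{2(0.4)^2}{nC^2\delta^2}\Big)\le\frac1n.$$
Thus $\pi_{n,L}(\rho)\ge\pi_{\infty,L}(\rho)+\gamma d_L\delta-1/n$. ∎

## V. Arbitrary ρ: Optimality Within One Bit

For smaller $\rho$, many function values can share a label. We show that, up to one bit of memory, it suffices to group consecutive values.

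Call an interval $G\subseteq\mathcal Z$ *admissible* if $\rho|G|\le1$. Put $\eta(\emptyset)=0$, and for nonempty admissible $G$ put
$$\eta(G)=\min\Big\{h>0:\ \rho\sum_{j\in G}\max\{1,p_j/h\}\le1\Big\}.$$
In particular, $\eta(\{j\})=d_j$. For $L\ge2$, define
$$B_L=\min\Big[\max\Big\{p_0,\ \sum_{l=1}^{L-1}\eta(G_l)+d_i\Big\}+\sum_{j>i}d_j\Big]. \tag{15}$$
The minimum is over $i\in\mathcal Z$ and over partitions of $\{0,\ldots,i-1\}$ into admissible, possibly empty, intervals $G_1,\ldots,G_{L-1}$. It can be found by dynamic programming over the endpoints.

**Theorem 9.** Let $0<\rho<1$.

(i) For all $n\ge1$ and $L\ge2$,
$$1-B_L\le\pi_{n,L}(\rho)\le1-B_{2L}+\epsilon_n.$$
The upper bound also holds for $L=1$.

(ii) $\ \rho(L_o-1)<L^*(\rho)\le L_o$.

*Remarks:*

(i) Taking $i=0$ in (15) gives $\pi_{\infty,2}(\rho)\ge\pi(\rho)-(1-\rho)p_0$. By comparison, independent responses lose $(1-\rho)\sigma$ in the limit when $\rho>\max\{1/2,p_0/\sigma\}$. If $p_0$ is much smaller than $\sigma$, one bit of memory removes most of this loss.

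(ii) Suppose that $p_j\propto1/(j+1)$, with $k$ large enough that $\rho\sigma\ge p_0$. Then $L_o$ is the index of the first harmonic number to reach $1/\rho$. Hence $\ln L^*(\rho)=1/\rho+O(\ln(1/\rho))$ as $\rho\to0$, uniformly in such $k$.

*Proof:* (i) *Converse:* Appendix B shows that $B_{2L}\le r_L$. Apply Lemma 5.

*Achievability:* Fix a minimizer in (15). Give each $G_l$ a label of capacity $\eta(G_l)$, with a pmf satisfying
$$Q_l(j)\ge\rho\max\{1,p_j/\eta(G_l)\},\qquad j\in G_l.$$
Each row $j\in G_l$ puts mass $\min\{p_j,\eta(G_l)\}$ on this label. Give each $j\ge i$ a truthful label with mass and capacity $d_j$. Every row then satisfies the inequality in (4).

If necessary, raise the capacity of the label of $G_1$ until the $L-1$ interval labels and the label of $i$ have total capacity $p_0$. Rows $j\le i$ use these $L$ labels. A row $j>i$ uses its own label and the interval labels, with total capacity at least $d_j+p_0-d_i\ge p_j$. Lemma 1 now gives $\pi_{n,L}(\rho)\ge1-B_L$.

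(ii) The upper bound is Lemma 2. If $\pi_{\infty,L}(\rho)=\pi(\rho)$, then $r_L\le\max\{p_0,\rho\sigma\}$ by Lemma 5. So some $L$-cover has $\sum_j\alpha_j\ge\min\{p_0,\rho\sigma\}$.

Each ratio $\alpha_j/d_j$ is at most $1$. Since $a(j,u)\le p_j$, the ratios have sum at most $L/\rho$. As the $d_j$ are nonincreasing, $\sum_j\alpha_j\le\sum_{j<\lceil L/\rho\rceil}d_j$. By (6), $L_o\le\lceil L/\rho\rceil<L/\rho+1$. ∎

## VI. Discussion

For $\rho\ge2/3$, the converse uses only the memory constraint under the most likely data value $x_0^*$. Its $L$ states must imitate the responses of the less likely values while still answering correctly for $x_0^*$. Unlimited memory under all other data values would not improve (12).

Three questions remain open. First, for $\rho<2/3$, Theorem 3 gives the exact limit as a finite optimization, but our explicit evaluation is tight only to within one bit of memory. Second, in that realm we do not know whether the additional state in Theorem 4 can be removed. Third, the two bounds in Theorem 8 differ by a factor of order $\sqrt{\ln n}$. The lower bound uses a memory that is written once, and we do not know whether rewriting improves its order.

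## Appendix A: Proof of Lemma 7

Here $0\le\lambda\le\gamma\le1/2$. We distribute the contribution of each column among the rows as charges, and then bound the total charge of each row. We repeatedly use the fact that a convex function $\varphi$ with $\varphi(0)\le0$ is superadditive on nonnegative arguments.

**Step 1: Auxiliary functions.** Put $\kappa=1-\lambda-\lambda\gamma$. Then $\kappa\ge1-\gamma-\gamma^2\ge\gamma^2$. For $x\ge0$, define
$$g(x)=(1-\lambda)x+\gamma(\nu-\lambda x)^+=\max\{(1-\lambda)x,\ \kappa x+\gamma\nu\},$$
$$\tau=(\kappa-\gamma^2)d_L+2\gamma\nu,\qquad\psi(x)=\max\{\gamma(\gamma x-\nu)^+,\ g(x)-\tau\}.$$
The two expressions in $\psi$ agree at $x=d_L$, and the slopes of the second are at least those of the first. So $\psi$ equals the first for $x\le d_L$ and the second for $x\ge d_L$. It is convex and nondecreasing, and $\psi(0)=\psi(\nu/\gamma)=0$. Both $\psi$ and $g-\tau$ are superadditive. Inequality (13) is equivalent to
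$$\sum_j\alpha_j-\lambda p_0-L\tau\le\sum_j\psi(d_j). \tag{16}$$

For $0\le\xi\le1-\lambda$, let $\psi^*(\xi)=\sup_{x\ge0}\{\xi x-\psi(x)\}$. This function is convex and nondecreasing, and $\psi^*(0)=0$. The linear pieces of $\psi$ give
$$\psi^*(\gamma^2)\le\gamma\nu,\qquad\psi^*(\kappa)\le\tau-\gamma\nu,\qquad\psi^*(1-\lambda)\le\tau. \tag{17}$$
Taking $x=\nu/\gamma$ in the supremum gives
$$\psi^*(\gamma\zeta)\ge\nu\zeta,\qquad0\le\zeta\le1. \tag{18}$$
By convexity and (17), equality holds in (18) for $\zeta\le\gamma$. We also have
$$\psi^*\Big(\frac{\gamma(1-\lambda-\lambda\zeta)}{\zeta}\Big)+\psi^*(\gamma\zeta)\le\tau,\qquad\gamma\le\zeta\le1. \tag{19}$$
Indeed, the first argument lies in $[0,\kappa]$ and is convex in $\zeta$. Thus the left side is convex, and it suffices to check the endpoints. At $\zeta=\gamma$, use (17). At $\zeta=1$, the arguments sum to $2\gamma(1-\lambda)\le1-\lambda$, so superadditivity and (17) apply.

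**Step 2: Charges.** Fix an $L$-cover, and split each mass into its correct and erroneous parts:
$$m(j,u)=a(j,u)Q_u(j),\qquad\ell(j,u)=a(j,u)\big(1-Q_u(j)\big).$$
In each column $u$, choose a row maximizing $Q_u(j)$ and call it the *owner*. All other rows are *guests* of that column. A guest has odds
$$o(j,u)=\frac{Q_u(j)}{1-Q_u(j)}\le1,$$
and $m(j,u)=o(j,u)\ell(j,u)$. Let $m_j$ be the sum of $m(j,u)$ over the columns in which $j$ is a guest. By (8), $m_j\le\gamma d_j$. Call row $j$ *large* if $\lambda(d_j-m_j)>\nu$, and *small* otherwise.

Fix a column $u$ with owner $i$. Put $w=Q_u(i)$ and $\beta=m(i,u)$, and let $\zeta$ be the sum of the odds of its small guests. Every guest has $1-Q_u(j)\ge\max\{w,1-w\}$. Hence $\zeta\le\min\{1,(1-w)/w\}$, and so
$$\zeta\le1,\qquad\zeta\beta\le\ell(i,u). \tag{20}$$
Every row satisfies $h_uQ_u(j)\ge m(j,u)$. Every guest also satisfies $h_uQ_u(j)\ge\beta Q_u(j)/w\ge\beta\,o(j,u)$. Summing over rows,
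$$h_u\ge(1+\zeta)\beta+\sum_{j\text{ large guest}}m(j,u). \tag{21}$$
Assign the following charges in column $u$:

- to the owner, $(1-\lambda-\lambda\zeta)\beta+\psi^*(\gamma\zeta)-\tau$;
- to a large guest $j$, $(1-\lambda)m(j,u)$;
- to a small guest $j$, $m(j,u)-\psi^*(\gamma\,o(j,u))$.

By (21) and the superadditivity of $\psi^*$, these charges sum to at least $\sum_jm(j,u)-\lambda h_u-\tau$. Therefore (16) follows if every row $j$ has total charge at most $\psi(d_j)$.

**Step 3: Bounds on single charges.**

(a) If $\zeta\le\gamma$, the owner's charge equals $(1-\lambda)\beta+\zeta(\nu-\lambda\beta)-\tau$. This is at most $g(\beta)-\tau$.

(b) If $\zeta>\gamma$, the owner's charge is at most $\kappa\beta$, because $\psi^*(\gamma\zeta)\le\tau$. It is also at most $\psi(\ell(i,u)/\gamma)$. To see this, note that by (20),
$$(1-\lambda-\lambda\zeta)\beta\le\frac{\gamma(1-\lambda-\lambda\zeta)}{\zeta}\cdot\frac{\ell(i,u)}\gamma,$$
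and apply the definition of $\psi^*$ and (19).

(c) A small guest's charge is at most $\psi(\ell(j,u)/\gamma)$, by the definition of $\psi^*$. It is also at most $m(j,u)\big(1-\nu/(\gamma d_j)\big)$, by (18) and $o(j,u)\ge m(j,u)/(\gamma d_j)$.

**Step 4: The total charge of a row.** Fix $j$, and write $d=d_j$ and $m=m_j$.

*Case 1: Row $j$ owns no column of type (a).* If $j$ is small, then (b), (c), superadditivity and (8) bound its total charge by $\psi(d)$.

Suppose that $j$ is large. Its erroneous mass as a guest is at least $m$, so its erroneous mass as an owner is at most $\gamma d-m\le\gamma(d-m)$. By (b), its total charge is at most
$$\psi(d-m)+(1-\lambda)m=\psi(d). \tag{22}$$
The equality holds because $d-m>\nu/\lambda\ge d_L$, and $\psi$ has slope $1-\lambda$ beyond $\nu/\lambda$.

*Case 2: Row $j$ owns a column of type (a).* Its correct mass as an owner is at most $d-m$. Combine the charges of type (a) using the superadditivity of $g-\tau$. Add those of type (b) using the fact that the slopes of $g$ are at least $\kappa$. The charges to $j$ as an owner then total at most $g(d-m)-\tau$. If $j$ is large, (22) applies again.

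If $j$ is small, then $g(d-m)=\kappa(d-m)+\gamma\nu$. By (c), its total charge is at most $\Phi(\nu)-\tau$, where
$$\Phi(x)=\kappa(d-m)+m+\gamma x-\frac{xm}{\gamma d}.$$
It suffices to show that $\Phi(\nu)\le g(d)$. For $x\ge\lambda d$, we have
$$\frac{x}{\gamma d}\ge\frac\lambda\gamma\ge\lambda(1+\gamma)=1-\kappa,$$
so that $\Phi(x)\le\kappa d+\gamma x$. This settles the case $\nu\ge\lambda d$, and also shows that $\Phi(\lambda d)\le(1-\lambda)d$.

Otherwise $\lambda(d-m)\le\nu<\lambda d$. Since $d-m\ge(1-\gamma)d\ge\gamma d$,
$$\Phi\big(\lambda(d-m)\big)=(1-\lambda)(d-m)+m-\lambda m\,\frac{d-m}{\gamma d}\le(1-\lambda)d.$$
As $\Phi$ is affine, $\Phi(\nu)\le(1-\lambda)d\le g(d)$. This proves (16). ∎

## Appendix B: Proof that $B_{2L}\le r_L$

Take an optimal $L$-cover. Discard its columns of zero capacity, and order the others so that $h_1\ge h_2\ge\cdots$. Put $c_{ju}=\min\{p_j,h_u\}$, and consider the polytope
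$$w_{ju}\ge0,\qquad\sum_jw_{ju}\le1,\qquad\alpha_j(w):=\sum_uc_{ju}w_{ju}\le d_j.$$
It contains the point $w_{ju}=a(j,u)Q_u(j)/c_{ju}$, for which $\alpha_j(w)=\alpha_j$. Among the maximizers of $\sum_j\alpha_j(w)$, choose the lexicographically largest $w$, with coordinates ordered first by $j$ and then by $u$. Then
$$p_0+\sum_j\big(d_j-\alpha_j(w)\big)\le r_L. \tag{23}$$
This $w$ has two properties.

*(P1) If $j<l$ and $\alpha_l(w)>0$, then $\alpha_j(w)=d_j$.* Otherwise, move a small amount from a positive $w_{lu}$ to $w_{ju}$. The objective does not decrease, since $c_{ju}\ge c_{lu}$, and $w$ increases lexicographically.

*(P2) If $j<l$ and $u<v$, then $w_{jv}w_{lu}=0$.* Otherwise, for small $\delta>0$, add
$$\delta,\qquad-\delta\,c_{ju}/c_{jv},\qquad-\delta,\qquad\delta\,c_{lu}/c_{lv}$$
to $w_{ju},w_{jv},w_{lu},w_{lv}$, respectively. Every row value $\alpha(w)$ and the sum of column $u$ are unchanged. The sum of column $v$ does not increase, because $\min\{p,h_u\}/\min\{p,h_v\}$ is nondecreasing in $p$. Again $w$ increases lexicographically.

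Let $i$ be the last row with $\alpha_i(w)>0$. By (P1), every $j<i$ has $\alpha_j(w)=d_j$, and hence a nonempty support $N_j=\{u:w_{ju}>0\}$. By (P2), $\max N_j\le\min N_l$ for $j<l<i$. Consequently, at most $L-1$ rows $j<i$ have $|N_j|\ge2$, and each set $G_u=\{j<i:N_j=\{u\}\}$ is an interval. Taking the former rows as singletons, we obtain a partition of $\{0,\ldots,i-1\}$ into at most $2L-1$ intervals.

For $j\in G_u$ we have $w_{ju}=\rho\max\{1,p_j/h_u\}$. Let $\omega_u\le1$ be the sum of these numbers. Then $G_u$ is admissible. If it is nonempty, then
$$\rho\sum_{j\in G_u}\max\Big\{1,\frac{p_j}{\omega_uh_u}\Big\}\le\frac1{\omega_u}\sum_{j\in G_u}w_{ju}=1,$$
so that $\eta(G_u)\le\omega_uh_u$. Each singleton has $\eta(\{j\})=\alpha_j(w)\le\sum_uh_uw_{ju}$, and likewise $\alpha_i(w)\le\sum_uh_uw_{iu}$. Summing over the intervals $G$ of the partition,
$$\sum_G\eta(G)+\alpha_i(w)\le\sum_uh_u=p_0.$$
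By (15) and (23),
$$B_{2L}\le p_0+\big(d_i-\alpha_i(w)\big)+\sum_{j>i}d_j\le r_L.\qquad∎$$

## References

[1] A. Nageswaran and P. Narayan, "Data privacy for a ρ-recoverable function," *IEEE Trans. Inf. Theory*, vol. 65, 2019; arXiv:1802.07851.

[2] A. Nageswaran and P. Narayan, "Distribution privacy under function recoverability," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[3] A. Nageswaran and P. Narayan, "List privacy under function recoverability," arXiv:2307.05828.

[4] S. Asoodeh, M. Diaz, F. Alajaji and T. Linder, "Estimation efficiency under privacy constraints," *IEEE Trans. Inf. Theory*, vol. 65, pp. 1512–1534, 2019.

[5] B. Wu, A. B. Wagner, I. Issa and G. E. Suh, "Strong asymptotic composition theorems for mutual information measures," arXiv:2005.06033.

[6] S. Taylor, P. K. Vippathalla and J. P. Coon, "The asymptotic behaviour of information leakage metrics," arXiv:2409.13003.

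[7] Ú. Erlingsson, V. Pihur and A. Korolova, "RAPPOR: Randomized aggregatable privacy-preserving ordinal response," *Proc. ACM CCS*, 2014.

[8] B. Ding, J. Kulkarni and S. Yekhanin, "Collecting telemetry data privately," arXiv:1712.01524.

[9] C. Dwork, M. Naor and S. Vadhan, "The privacy of the analyst and the power of the state," *Proc. IEEE FOCS*, 2012.

[10] I. Dinur, U. Stemmer, D. P. Woodruff and S. Zhou, "On differential privacy and adaptive data analysis with bounded space," *Proc. EUROCRYPT*, 2023; arXiv:2302.05707.

[11] A. Epasto, X. Lyu and P. Manurangsi, "Keeping a secret requires a good memory: Space lower-bounds for private algorithms," arXiv:2602.12209.

[12] MHR Khouzani and P. Malacaria, "Generalised entropies and metric-invariant optimal countermeasures for information leakage under symmetric constraints," arXiv:1811.09652.

[13] A. Zamani, S. Daei, P. Sadeghi and M. Skoglund, "Sparse discrete Laplace and Gaussian mechanisms under local differential privacy," arXiv:2605.09561.

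[14] D. V. Senchenko, "The final σ-algebra of an inhomogeneous Markov chain with a finite number of states," *Math. Notes*, vol. 12, pp. 610–613, 1972.

[15] I. Sonin, "The asymptotic behaviour of a general finite nonhomogeneous Markov chain (the decomposition-separation theorem)," *IMS Lecture Notes Monogr. Ser.*, vol. 30, pp. 337–346, 1996.

[16] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, vol. 6, pp. 1–12, 1959.

[17] A. J. Hoffman, "On simple linear programming problems," in *Convexity*, Proc. Sympos. Pure Math., vol. 7, AMS, 1963.
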